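# A Zero–Infinity Law for Byzantine Resilient Tracking of Non-Decaying Linear Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robots that track a moving target gain accuracy by sharing measurements. We determine how much of this gain survives when some robots are Byzantine. We consider a known directed network, arbitrary linear sensors, and a known linear Gaussian target with no decaying modes. The Byzantine set is fixed and belongs to a known family. Its members know the entire past and present, but not future noise. For the time-averaged mean-square deviation (MSD) of a given agent, only two outcomes are possible. If deleting some two admissible fault sets leaves the target unobservable to that agent, every algorithm has infinite MSD under some attack. Otherwise, one algorithm matches, under every attack, the optimal MSD of the network with the Byzantine agents identified and removed. Its total excess error over $T$ steps is $O(\log T)$, and this order cannot be improved in general. The agent needs no sensor of its own. The cost per step is polynomial in the number of admissible fault sets, which can be exponential in the network size. For identical sensors and enough disjoint paths, we also give a polynomial-time rule that is optimal up to the routing delay.**

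***Index Terms*—Byzantine attacks, multirobot systems, resilient aggregation, secure state estimation, steady-state MSD, target tracking.**

## I. Introduction

When a target keeps moving, old measurements lose their value, and a robot cannot remove its error by waiting. It can reduce the error by using the measurements of other robots. The usual measure of this benefit is the steady-state mean-square deviation (MSD) [2]. Sharing also exposes the robot to Byzantine agents, which can falsify their own readings and everything that they relay.

Li, Abbas, Shabbir, and Koutsoukos [1] proposed to aggregate the neighbors' states by a centerpoint, which keeps the result in the convex hull of the normal states. They argued that this retains the steady-state advantage of cooperation. The convex hull property is not enough for that purpose. An attacker who sees the noise can steer the result within the hull and cause a bias that no stepsize removes (Section VI-A). The question behind their work therefore remains: what is the smallest steady-state MSD that can be guaranteed under attack?

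Byzantine agents can always remain silent. Thus, no algorithm can guarantee less than the optimal MSD of the network without them. We show that, for linear Gaussian targets with no decaying modes, this bound is attained whenever a finite error can be guaranteed at all.

The difficulty is that an agent may have no trusted data with which to evaluate an estimate. However, any *two* hypotheses about the fault set trust some common sensors. Later readings of these sensors compare the two corresponding estimates without bias, provided that one of the two hypotheses is true. Comparisons between two false hypotheses can be arbitrary, but all comparisons are antisymmetric. We show that antisymmetry is enough to combine them.

The contributions are the following.

1) For every linear Gaussian target with nondegenerate noise, we give a necessary and sufficient condition for bounded MSD. If no mode decays, the same condition gives exactly the optimal time-averaged MSD of the network without its Byzantine agents (Theorem 1 and Corollary 1).
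2) The total excess error over $T$ steps is $O(\log T)$. We show that this order is necessary in general, and that time averaging cannot be dropped (Proposition 1).
3) We introduce the *cross-audit* aggregation rule (Theorem 2). It also applies to targets with arbitrary bounded trajectories and to finite-state targets, under analogous rank conditions. With bounded measurements, the total excess error is then bounded uniformly in time.
4) For identical sensors and sufficiently many disjoint paths, we give a polynomial-time rule that tolerates a Byzantine minority in any dimension (Theorem 3).

Section II reviews earlier work, and Section III states the model. Section IV presents the main theorem and the lower bounds. Section V constructs the algorithms. Section VI treats three case studies, and Section VII concludes.

## II. Related Work

*Secure State Estimation:* Without noise, a fusion center can recover the state despite $f$ corrupted sensors exactly when the system stays observable after deleting any $2f$ sensors [3], [4]. This recovery problem is NP-hard in general [5]. Our preliminary estimate (9) is the multi-observer selection rule of [4].

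The closest result is due to Mishra *et al.* [6]. They consider a fusion center, Gaussian noise, and a causal attacker. After inspecting a window of data, they select a set of sensors whose average error on that window is, with high probability, nearly at most the Kalman error of the worst set of $n-f$ sensors. Their residue test already uses later measurements to check earlier estimates. Our estimates are produced online, match the actual normal set, and pass through Byzantine relays.

*Resilient Estimation and Learning in Networks:* Mitra and Sundaram [7] proved, for noise-free systems, that a pair-cut condition is necessary for resilient distributed estimation. Their observer needs a stronger graph robustness condition. Theorem 1(a) is a stochastic version of their necessary condition, and parts (b) and (c) supply the converse. Noisy estimation and tracking under attack are also studied in [8], [9].

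For static objectives, robust gossip is analyzed in [10], identification of Byzantine agents in [11], and validation on trusted data in [12]. The failure of memoryless aggregation under gradient noise was established in [13]. To our knowledge, the optimal steady-state MSD of a general network with Byzantine agents has not previously been determined.

*Aggregation of Predictions:* We use exponential weights [14] and the interleaving method for delayed feedback [15]. Selection by pairwise tests is classical [16], and online play of antisymmetric games appears in [17]. Here, each pair of candidates is judged on different data, and only the comparisons involving one unknown candidate are reliable. The polynomial-time rule borrows the elimination of disputing pairs from [18].

## III. Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm and $K$ for sufficiently large absolute constants.

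### A. Distributed Tracking

There are $n\ge 2$ agents on a directed graph $\mathcal G$. The target $\theta_t\in\mathbb R^d$ and the measurement of agent $j$ satisfy

$$\theta_t=A\theta_{t-1}+w_t,\qquad y_{j,t}=C_j\theta_t+v_{j,t},\qquad t\ge1. \tag{1}$$

An agent without a sensor has $C_j=0$.

*Assumption 1:* The variables $\theta_0$, $w_t$, and $v_{j,t}$ are independent, centered, and Gaussian. The covariances $Q$ of $w_t$ and $\Sigma_j$ of $v_{j,t}$ are positive definite. The model and the graph are known.

In each step, an agent measures, sends messages to its out-neighbors, receives messages, and outputs an estimate. Message sizes are unrestricted, and agents may use independent random coins. No signatures are used.

We fix an agent $k$, denote its estimate by $\hat\theta_t$, and set $\mathrm{MSD}_t=\mathbb E\|\hat\theta_t-\theta_t\|^2$. Our algorithms can be run for all agents $k$ in parallel.

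### B. Byzantine Attacks and Resilient Tracking

The Byzantine agents form a fixed, unknown set $F$ in a known family $\mathfrak F$. Examples are all sets of at most $f$ agents, or all sets that contain at most $f$ neighbors of each normal agent, as in [1]. Since $k$ is normal, we discard the sets containing $k$. Let $M=|\mathfrak F|$.

*Assumption 2:* There is a filtration $(\mathcal I_t)$ to which the target, the noises, the coins, and all messages are adapted. The noises of step $t$ are independent of $\mathcal I_{t-1}$. Byzantine messages are otherwise arbitrary.

In particular, the attacker may know the true target and every current measurement before it sends a message.

*Definition 1:* The *steady-state MSD* is $\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{MSD}_t$.

For a set $D$ of agents with $k\notin D$, let $\mathcal R(D)$ be the set of agents that have a path to $k$ in $\mathcal G-D$, including $k$. Let $C^D$ stack their matrices $C_j$. If the shortest such path from $j$ has $\ell$ edges, put $\delta_j^D=\max\{\ell-1,0\}$. Define

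$$m_t^D=\mathbb E\big[\theta_t\mid y_{j,u}:\ j\in\mathcal R(D),\ u\le t-\delta_j^D\big],\qquad P_t^D=\mathbb E\|m_t^D-\theta_t\|^2. \tag{2}$$

This is a Kalman filter with delayed measurements.

*Lemma 1:* If the agents in $F$ send nothing, every algorithm has $\mathrm{MSD}_t\ge P_t^F$. If $(A,C^D)$ is detectable, then $P_t^D$ converges to a finite limit $P^D$.

*Proof:* By induction on time, the view of $k$ under the silent attack is a function of the measurements in (2) and of the coins. The conditional mean minimizes the squared error, which proves the first claim.

Let $\delta$ be the largest delay. The error covariance of $\theta_{t-\delta}$, given the measurements of $\mathcal R(D)$ up to step $t-\delta$, converges because the system is detectable and $Q\succ0$ [19, Ch. 4]. The remaining $\delta$ steps apply a fixed continuous map to this covariance. □

Thus, $P^F$ is the optimal steady-state MSD of agent $k$ when the agents in $F$ are known and removed.

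## IV. Resilient Distributed Tracking

### A. The Exact Condition and the Optimal Error

*Theorem 1:* Suppose that Assumptions 1 and 2 hold.

(a) Suppose that $(A,C^{F\cup F'})$ is not detectable for some $F,F'\in\mathfrak F$. Then there is $\gamma>0$ such that, for every algorithm, there are an attack by $F$ and an attack by $F'$ whose values of $\mathrm{MSD}_t$ sum to at least $\gamma t$ for all $t$.

(b) If all the pairs $(A,C^{F\cup F'})$ are detectable, some algorithm has $\mathrm{MSD}_t$ bounded uniformly over time, fault sets, and attacks.

(c) If all these pairs are observable and $A$ is invertible, one algorithm satisfies

$$\sum_{t=1}^T\big(\mathrm{MSD}_t-P_t^F\big)\le Ks^2(n+d)\,(1+|F|\ln n)\,\big(d+\ln(MT)\big) \tag{3}$$

for every $F\in\mathfrak F$, every attack by $F$, and every $T$. The constant $s^2$, defined in Section V-B, depends only on the model, the graph, and $\mathfrak F$. Each step uses a number of arithmetic operations and transmitted measurements that is polynomial in $M$ and the size of the model.

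Call the target *non-decaying* if every eigenvalue of $A$ has modulus at least one. Random walks, constant-velocity models, and rotations are non-decaying. For such targets, $A$ is invertible and detectability is equivalent to observability. Theorem 1 and Lemma 1 then give the following.

*Corollary 1 (Zero–Infinity Law):* Under Assumptions 1 and 2, exactly one of the following holds for a non-decaying target.

1) Some pair $(A,C^{F\cup F'})$ is unobservable. Every algorithm has infinite steady-state MSD under some admissible attack.
2) All these pairs are observable. One algorithm has worst-case steady-state MSD exactly $P^F$, simultaneously for all $F\in\mathfrak F$. No algorithm guarantees less for any $F$.

*Remark 1:* If the sensor of $k$ is observable by itself, the second case holds on every graph and for any number of Byzantine agents. Suppose instead that $k$ has no sensor, that every sensor present is observable, and that any $f$ agents may be Byzantine. By Menger's theorem, the second case holds exactly when $2f+1$ paths from sensing agents to $k$ share no agent except $k$. This threshold does not depend on $d$.

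We prove (a) here, and (b) and (c) in Section V-B.

*Proof of Theorem 1(a):* Let $D=F\cup F'$, and let $U$ be the unobservable subspace of $(A,C^D)$. It is $A$-invariant, and $A|_U$ has an eigenvalue of modulus at least one. Let $\Pi$ be the projection onto $U$ that is orthogonal for the inner product $a^\top Q^{-1}b$.

The noise $w'_t=(I-2\Pi)w_t$ has the same law as $w_t$. Let $\theta'_t$ be the target driven by $w'$, with $\theta'_0=\theta_0$. Then

$$\theta_t-\theta'_t=2\sum_{i=0}^{t-1}A^i\Pi w_{t-i}\in U.$$

The vector $\Pi w_t$ is a nondegenerate Gaussian on $U$, and $A^i|_U$ has operator norm at least one. Hence, $\mathbb E\|\theta_t-\theta'_t\|^2\ge2\gamma t$ for some $\gamma>0$.

Construct two executions with the same measurement noises and coins. The first has target $\theta$ and fault set $F$. The second has target $\theta'$ and fault set $F'$. Agents in $F\cap F'$ are silent in both. Every other agent in $D$ is normal in exactly one execution, and it copies its messages from that execution in the other one. This defines both executions step by step, and both satisfy Assumption 2.

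Agents in $\mathcal R(D)$ have the same measurements in both executions. Their in-neighbors lie in $\mathcal R(D)\cup D$. By induction, their views are identical, so $k$ outputs the same estimate in both. Finally,

$$\|\hat\theta_t-\theta_t\|^2+\|\hat\theta_t-\theta'_t\|^2\ge\tfrac12\|\theta_t-\theta'_t\|^2 .$$

Taking expectations proves the claim. □

### B. Limits of the Guarantee

An attacker can do damage at a time of its choice, and the total damage can grow logarithmically.

*Proposition 1:* Consider three agents on a complete graph, with $k=1$ and $\mathfrak F=\{\emptyset,\{2\},\{3\}\}$. Let $d=1$, $A=C_j=1$, and let all variances be one. For every algorithm:

1) for each $t$, some attack gives $\mathrm{MSD}_t\ge P_t^F+1/6$;
2) for each sufficiently large $T$, some attack gives $\sum_{t\le T}(\mathrm{MSD}_t-P_t^F)\ge\frac1{10}\ln T$.

*Proof:* Let $F$ be $\{2\}$ or $\{3\}$. Write $y$ for the measurements of agent 1 and $y'$ for those of the other normal agent. Let $\mu_t$ and $\beta_t\in[1/2,1]$ be the conditional mean and variance of $\theta_t$ given $(y_{\le t},y'_{<t})$.

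The innovation $\nu_t=y'_t-\mu_t$ is independent of these data and has law $N(0,1+\beta_t)$. Moreover, $m_t^F=\mu_t+\kappa_t\nu_t$, where $\kappa_t=\beta_t/(1+\beta_t)\ge1/3$.

The Byzantine agent runs the protocol with a false measurement. It uses $y'_t$ at every step except a step $\tau$, at which it uses $\mu_\tau-\nu_\tau$. We take $\tau$ to be deterministic, or the first step with $\nu_t^2\ge\ln T$. The estimate is then a function of the normal measurements and the coins, so

$$\mathrm{MSD}_t-P_t^F=\mathbb E(\hat\theta_t-m_t^F)^2\ge0.$$

Replacing $\nu_t$ by $-\nu_t$ preserves the law of $(y_{\le t},y'_{\le t})$ and the event $\{\tau=t\}$. On this event, it exchanges the protocol inputs of the two executions $F=\{2\}$ and $F=\{3\}$ up to step $t$. The two excess errors at step $t$ therefore sum to at least

$$\mathbb E\Big[\big((\hat\theta_t-\mu_t-\kappa_t\nu_t)^2+(\hat\theta_t-\mu_t+\kappa_t\nu_t)^2\big)\mathbf 1_{\{\tau=t\}}\Big]\ge2\kappa_t^2\,\mathbb E\big[\nu_t^2\mathbf 1_{\{\tau=t\}}\big].$$

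For deterministic $\tau=t$, we have $\kappa_t^2\,\mathbb E\nu_t^2=\beta_t^2/(1+\beta_t)\ge1/6$. This proves the first claim.

For the second choice of $\tau$, the events $\{\nu_t^2\ge\ln T\}$ are independent, and each has probability at least $T^{-1/2-o(1)}$. Hence, $\Pr(\tau\le T)\to1$. Summing over $t$ shows that one execution has total excess at least $(1/9-o(1))\ln T$. □

## V. Resilient Aggregation

### A. The Cross-Audit Rule

This subsection does not use model (1). The target may be any process adapted to $(\mathcal I_t)$, and the information that the agent has at step $t$ is $\mathcal I_t$-measurable.

*Definition 2:* An *audit system* with delay $L$ supplies:

1) at step $t$, a center $c_t\in\mathbb R^d$ and a candidate estimate $a_t^G\in\mathbb R^d$ for each $G\in\mathfrak F$;
2) before the output of step $t+L$, an *audit* $z_t^{G,G'}=z_t^{G',G}\in\mathbb R^d$ for each pair $G,G'\in\mathfrak F$.

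For the true fault set $F$, we require

$$\mathbb E\big[z_t^{F,G}-\theta_t\mid\mathcal I_t\big]=0\qquad\text{for all }G\in\mathfrak F. \tag{4}$$

We also require that

$$X_t=\max\Big\{\|\theta_t-c_t\|,\ \|a_t^F-c_t\|,\ \max_G\|z_t^{F,G}-c_t\|\Big\}$$

be square integrable. All other candidates and audits may be arbitrary.

Fix deterministic radii $0<R_1\le R_2\le\cdots$, and put $\eta_t=1/(32R_t^2)$. A bar denotes projection onto the ball of radius $R_t$ about $c_t$. Choose prior weights $p_G\propto n^{-|G|}$. Since $\sum_Gn^{-|G|}\le(1+1/n)^n\le e$, we have $\ln(1/p_G)\le1+|G|\ln n$.

The rule maintains scores $S_t^G$, which are zero for $t\le0$. At step $t$, it outputs

$$\hat\theta_t=\sum_G\pi_t^G\bar a_t^G,\qquad \pi_t^G\propto p_G\exp\big(\eta_tS_{t-L}^G\big),\qquad\sum_G\pi_t^G=1. \tag{5}$$

When the audits of step $t$ arrive, it computes

$$
\begin{aligned}
H_t^{G,G'}&=\|\bar a_t^{G'}-\bar z_t^{G,G'}\|^2-\|\bar a_t^{G}-\bar z_t^{G,G'}\|^2,\\
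V_t&=\sum_G\pi_t^G\|\bar a_t^G-\hat\theta_t\|^2,\\
g_t^G&=\sum_{G'}\pi_t^{G'}H_t^{G,G'}-V_t,\qquad S_t^G=S_{t-L}^G+g_t^G.
\end{aligned}\tag{6}
$$

The number $g_t^G$ estimates the excess error of the output over candidate $G$, on the assumption that $G$ is true. The next lemma bounds its sum for every $G$, whatever the attacker does.

*Lemma 2:* For all candidates and audits, all $G$, and all $T$,

$$\sum_{t\le T}g_t^G\le32LR_T^2\ln(1/p_G).$$

*Proof:* Fix a step and omit its index. The matrix $H$ is antisymmetric. Since all projected points lie in one ball of radius $R$,

$$|H^{G,G'}|\le4R^2,\qquad|H^{G,G'}|\le4R\,\|\bar a^G-\bar a^{G'}\|.$$

Also, $\sum_{G,G'}\pi^G\pi^{G'}\|\bar a^G-\bar a^{G'}\|^2=2V$. We apply Jensen's inequality, antisymmetry, and $\cosh u\le1+u^2$ for $|u|\le1$, in this order:

$$
\begin{aligned}
\sum_G\pi^Ge^{\eta g^G}&\le e^{-\eta V}\sum_{G,G'}\pi^G\pi^{G'}e^{\eta H^{G,G'}}\\
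&=e^{-\eta V}\sum_{G,G'}\pi^G\pi^{G'}\cosh\big(\eta H^{G,G'}\big)\\
&\le e^{-\eta V}\big(1+32\eta^2R^2V\big)=e^{-\eta V}(1+\eta V)\le1.
\end{aligned}\tag{7}
$$

We claim that $\sum_Gp_Ge^{\eta_tS_t^G}\le1$ for all $t\ge1$. By (5) and (7), this sum is at most $\sum_Gp_Ge^{\eta_tS_{t-L}^G}$. The latter equals one if $t\le L$. Otherwise, $\eta_t\le\eta_{t-L}$, and Jensen's inequality bounds it by

$$\Big(\sum_Gp_Ge^{\eta_{t-L}S_{t-L}^G}\Big)^{\eta_t/\eta_{t-L}},$$

which is at most one by induction.

It follows that $S_t^G\le32R_t^2\ln(1/p_G)$. Adding the last scores of the $L$ residue classes of time proves the lemma. □

*Theorem 2:* For every audit system and every $T$, the cross-audit rule satisfies

$$
\sum_{t\le T}\mathbb E\big[\|\hat\theta_t-\theta_t\|^2-\|a_t^F-\theta_t\|^2\big]\le32LR_T^2(1+|F|\ln n)+8\sum_{t\le T}\mathbb E\big[X_t^2\mathbf 1_{\{X_t>R_t\}}\big].\tag{8}
$$

*Proof:* Consider the score of $F$ with its own candidate and its audits left unprojected:

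$$\tilde g_t=\sum_G\pi_t^G\Big(\|\bar a_t^G-z_t^{F,G}\|^2-\|a_t^F-z_t^{F,G}\|^2\Big)-V_t.$$

Each difference of squares is affine in its audit. The weights and the candidates are $\mathcal I_t$-measurable. Thus, (4) gives

$$
\begin{aligned}
\mathbb E[\tilde g_t\mid\mathcal I_t]&=\sum_G\pi_t^G\|\bar a_t^G-\theta_t\|^2-V_t-\|a_t^F-\theta_t\|^2\\
&=\|\hat\theta_t-\theta_t\|^2-\|a_t^F-\theta_t\|^2.
\end{aligned}
$$

If $X_t\le R_t$, then $\tilde g_t=g_t^F$. Otherwise, dropping the negative terms gives

$$\tilde g_t-g_t^F\le(R_t+X_t)^2+4R_t^2\le8X_t^2.$$

Sum over $t$, take expectations, and apply Lemma 2 with $G=F$. □

### B. Optimal Tracking in a Network

We now construct an audit system for model (1).

For every union $D=G\cup G'$ of two sets in $\mathfrak F$ and every $j\in\mathcal R(D)$, fix a shortest path from $j$ to $k$ in $\mathcal G-D$. The measurements of $j$ are forwarded along this path with the label $(D,j)$. A missing or malformed value is replaced by zero.

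Agent $k$ applies the filter (2) to the values labeled with $D$. We continue to denote the result by $m_t^D$. If $D$ contains the true fault set, every value used is authentic and arrives on time.

Following [4], define

$$\rho_t^G=\max_{G'}\|m_t^G-m_t^{G\cup G'}\|,\qquad \hat G\in\arg\min_G\rho_t^G,\qquad c_t=m_t^{\hat G}.\tag{9}$$

*Proof of Theorem 1(b):* Let $Y_t=\max_G\|m_t^{F\cup G}-\theta_t\|$. This maximum involves only authentic data, and it includes $G=F$. Therefore, $\rho_t^{\hat G}\le\rho_t^F\le2Y_t$, and

$$\|c_t-\theta_t\|\le\|m_t^{\hat G}-m_t^{\hat G\cup F}\|+\|m_t^{\hat G\cup F}-\theta_t\|\le3Y_t.\tag{10}$$

By Lemma 1, $\mathbb EY_t^2\le\sum_GP_t^{F\cup G}$ is bounded. The output $c_t$ proves the claim. □

*Proof of Theorem 1(c):* Take the centers (9) and the candidates $a_t^G=m_t^G$.

For each union $D$, stack the values labeled with $D$ that were measured at steps $t+1,\dots,t+d$. When these values are authentic, the stack equals

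$$O_D\theta_t+\zeta_t^D,\qquad O_D=\begin{bmatrix}C^DA\\ \vdots\\ C^DA^d\end{bmatrix}.$$

Here, $\zeta_t^D$ is a fixed linear function of the noises of steps $t+1,\dots,t+d$. It is therefore centered and independent of $\mathcal I_t$.

Observability and the invertibility of $A$ imply that $O_D$ has full column rank. Let $z_t^D$ be the pseudoinverse of $O_D$ applied to the stack, and set $z_t^{G,G'}=z_t^{G\cup G'}$. These audits are symmetric, satisfy (4), and arrive within $L=n+d$ steps.

Let $s^2$ bound the operator norms of the covariances of $m_t^D-\theta_t$ and $z_t^D-\theta_t$ for authentic data, over all unions $D$ and all $t$. It is finite by Lemma 1. Let $Z_t$ be the largest norm among the at most $2M$ errors $m_t^{F\cup G}-\theta_t$ and $z_t^{F\cup G}-\theta_t$. By (10), $X_t\le4Z_t$.

Each of these errors is a centered Gaussian vector. Its squared norm is stochastically dominated by $s^2\chi$, where $\chi$ is chi-square with $d$ degrees of freedom. Since $x\le8e^{x/8}$ and $\mathbb Ee^{\chi/4}=2^{d/2}$,

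$$\mathbb E\big[\chi\mathbf 1_{\{\chi>u\}}\big]\le8\cdot2^{d/2}e^{-u/8}.$$

Choose $R_t^2=16s^2u_t$, where $u_t=8\ln(2^{d/2+1}Mt^2)$. Then

$$\mathbb E\big[X_t^2\mathbf 1_{\{X_t>R_t\}}\big]\le16\cdot2Ms^2\cdot8\cdot2^{d/2}e^{-u_t/8}=\frac{128s^2}{t^2}.\tag{11}$$

The right side is summable, and $\mathbb E\|a_t^F-\theta_t\|^2=P_t^F$. Substitution into (8) gives (3).

There are at most $nM^2$ paths and $M^2$ filters. The update (6) has $M^2$ entries. This gives the stated cost. □

*Remark 2:* Since $\|\hat\theta_t-c_t\|\le R_t$, this algorithm also has $\mathrm{MSD}_t=O(\ln t)$ at each step. A constant radius $R$ makes $\mathrm{MSD}_t$ uniformly bounded. By (8) and the calculation in (11), the steady-state excess is then exponentially small in $R^2$.

### C. A Polynomial-Time Rule for Identical Sensors

If any $f$ agents may be Byzantine, the preceding algorithm costs $n^{O(f)}$ per step. With identical sensors and redundant paths, this cost can be avoided.

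*Theorem 3:* Suppose that Assumptions 1 and 2 hold, $A$ is invertible, and at most $f<n$ agents are Byzantine. Suppose that all sensing agents have the same matrices $C$ and $\Sigma$, with $(A,C)$ observable. Assume also the following.

1) Each sensing agent other than $k$ has an edge to $k$ or $f+1$ internally disjoint paths to $k$.
2) Either $k$ has a sensor, or $2f+1$ paths from sensing agents to $k$ share no agent except $k$.

Let $\delta<n$ be the largest delay on these paths. Let $P_t^{h,\delta}$ be the minimum MSD for $\theta_t$ given the measurements of all $h$ normal sensing agents up to step $t-\delta$. Then an algorithm with polynomial cost per step satisfies

$$\sum_{t\le T}\big(\mathrm{MSD}_t-P_t^{h,\delta}\big)\le O\big(\sqrt T\,\ln^{3/2}T\big)$$

for $T\ge2$, uniformly over fault sets and attacks. It does not need to know $h$.

The proof is in Appendix A. When all sensing agents are neighbors of $k$, we have $\delta=0$, and the steady-state MSD is exactly optimal. For a random-walk target on any graph covered by the theorem, it is within $\delta\operatorname{tr}Q$ of the optimum, because $P_t^{h,\delta}=P_{t-\delta}^{h,0}+\delta\operatorname{tr}Q$ for $t>\delta$.

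## VI. Case Studies

The results in this section are analytical.

### A. Centerpoint Diffusion

Consider three agents on a complete graph, one of them Byzantine, and a fixed scalar target $\theta^*$. This meets the fault bound of [1]. The normal agents observe $\theta^*+v_{j,t}$, with independent noises uniform on $[-1,1]$. They take a gradient step for the loss $\frac12(\theta-y)^2$ and then adopt the centerpoint, which is the median of the three values.

The Byzantine agent always sends a value above both normal values. Both normal agents then adopt the larger normal value. After the first step, their common error satisfies

$$e_t=(1-\alpha_t)e_{t-1}+\alpha_t\max\{v_{1,t},v_{2,t}\}.$$

The maximum has mean $1/3$. If $0<\alpha_t<1$ and $\sum_t\alpha_t=\infty$, then $\mathbb Ee_t\to1/3$, so the steady-state MSD is at least $1/9$. An agent working alone with constant stepsize $\alpha$ has steady-state MSD $\alpha/(6-3\alpha)$, which tends to zero with $\alpha$.

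Thus, Theorem 1 of [1] does not hold as stated for this attacker, and neither does the MSD comparison in its Section IV-B. The proof in [1] takes the aggregation weights outside an expectation, although they depend on the noise. The example is an instance of the phenomenon in [13].

### B. Target Pursuit With Unknown Dynamics

Consider the linear data model of [1, Sec. IV-B], with a moving parameter:

$$y_{j,t+1}=u_{j,t+1}^\top\theta_t+v_{j,t+1}.$$

Here, $\theta_t$ is any adapted trajectory in a known ball, and it must be estimated before the measurements of step $t+1$ are taken. The pairs $(u_{j,t+1},v_{j,t+1})$ have a known bound and are independent of $\mathcal I_t$. Assume that $\mathbb E[u_{j,t}v_{j,t}]=0$ and that the matrices $U_j=\mathbb E[u_{j,t}u_{j,t}^\top]$ are known and constant in time.

*Corollary 2:* Suppose that $\sum_{j\in\mathcal R(G\cup G')}U_j\succ0$ for all $G,G'\in\mathfrak F$. For each $G$, choose any tracking algorithm for the network $\mathcal G-G$. Then one algorithm has total expected squared error at most that of the algorithm chosen for the true set $F$, on the same data, plus $32nR^2(1+|F|\ln n)$. This holds for all horizons and attacks, with $R$ depending only on the stated bounds and matrices.

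*Proof:* Run the chosen algorithms in parallel. In the instance labeled $G$, ignore all messages from $G$. The instance labeled $F$ is then a fault-free execution. For $D=G\cup G'$, route the measurements and regressors as in Section V-B, and use

$$z_t^D=\Big(\sum_{j\in\mathcal R(D)}U_j\Big)^{-1}\sum_{j\in\mathcal R(D)}u_{j,t+1}y_{j,t+1}.$$

These audits satisfy (4) with $L=n$. Take $c_t=0$ and a constant radius $R$ that bounds the target and all authentic audits. Projecting the candidates onto this ball cannot increase their errors. The last term of (8) then vanishes. □

In particular, one may choose constant-stepsize diffusion. Its fault-free MSD on the normal network is then retained under attack, in the sense of Definition 1.

### C. Finite-State Targets

Let a known finite hidden Markov model describe the target and the measurements. Let $\theta_t\in\mathbb R^d$ be a function of the hidden state, such as a position on a map. Assume that, given $\mathcal I_t$, future states and measurements depend only on the current state.

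*Corollary 3:* Suppose that, for some $\ell$ and all $G,G'\in\mathfrak F$, the laws of the next $\ell$ measurements of the agents in $\mathcal R(G\cup G')$, one law for each current state, are linearly independent. Then one algorithm has total excess MSD at most $32(n+\ell)R^2(1+|F|\ln n)$ over the optimal Bayesian filter of $\mathcal G-F$. This holds for all horizons and attacks, with $R$ independent of the horizon.

*Proof:* By linear independence, some function of these $\ell$ steps of measurements has conditional mean $\theta_t$ for every current state. This function is bounded because the alphabets are finite. Use it as the audit. Use the Bayesian filters as candidates, with output zero on impossible data. Apply Theorem 2 with $c_t=0$, $L=n+\ell$, and a constant radius that bounds the target and the audits. □

## VII. Conclusion

For a non-decaying linear Gaussian target on a known network, causal Byzantine agents either make tracking impossible or cannot raise the time-averaged MSD above the value caused by their silence. One observability condition on pairs of fault sets decides which case occurs. The cross-audit rule attains the optimum with an excess of optimal order in the horizon, and it does not require any particular sensor to be trusted.

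We have not determined the optimal MSD when the pair condition gives detectability but not observability, or when $A$ is singular. Theorem 1(b) gives only boundedness in those cases. We also do not know which networks, beyond those of Theorem 3, admit the exact optimum with polynomial communication. Unknown graphs and changing fault sets remain open.

## Appendix A: Proof of Theorem 3

*Candidates and audits.* Forward measurements along the paths in the theorem, including the trivial path at $k$ if it has a sensor. Call a path *valid* if it contains no Byzantine agent. Every normal sensing agent has a valid path.

For $1\le b\le n$, let $\mathcal K_b$ be the linear filter that estimates $\theta_t$ from one stream with noise covariance $\Sigma/b$, observed up to step $t-\delta$. Apply each $\mathcal K_b$ to each path. This gives $N\le3n^3$ candidates $a_t^i$.

The average of identical Gaussian sensors is a sufficient statistic. By linearity, the estimate attaining $P_t^{h,\delta}$ is therefore a fixed convex combination $a_t^\lambda=\sum_i\lambda_ia_t^i$ of candidates on valid paths. On a valid path, the error covariance of $\mathcal K_b$ is at most $b$ times its nominal value, so it is bounded in time.

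Each of the $2f+1$ paths in condition 2 gives an audit $z_t^j$ as in Section V-B, with delay $L=n+d$. If $k$ has a sensor, use $2f+1$ copies of its own path. At least $f+1$ of these *auditors* are valid. Let $c_t$ be the coordinate-wise median of the outputs of $\mathcal K_1$ on these paths.

Let $s^2$ now bound the error covariances of all valid candidates and audits in operator norm. Let $Z_t$ be their largest error norm. Then $\|c_t-\theta_t\|\le\sqrt d\,Z_t$.

*The algorithm.* Split each interval $[\tau/2,\tau)$, where $\tau=2,4,8,\dots$, into its residue classes modulo $L$. Each class is a separate *run*. In a run, set

$$R^2=Kds^2\big(d+\ln(n\tau)\big),\qquad\Theta=R^2\sqrt{\tau\ln(n\tau)}.$$

A bar denotes projection onto the ball of radius $R$ about $c_t$. Initially all auditors are active, and one of them is the leader. Write $\bar z_t$ for the projected audit of the current leader.

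Output $\hat\theta_t=\sum_i\pi_t^i\bar a_t^i$, where $\pi_t$ is given by exponential weights for the losses

$$\ell_t^i=\langle\bar a_t^i-\hat\theta_t,\ \hat\theta_t-\bar z_t\rangle\in[-4R^2,4R^2].$$

For losses in an interval of length $B$ and at most $\tau$ rounds, suitably tuned exponential weights have regret at most $B\sqrt{(\tau/2)\ln N}$ [14, Th. 2.2]. Since $\sum_i\pi_t^i\ell_t^i=0$, every prefix of the run satisfies

$$-\sum_t\ell_t^i\le8R^2\sqrt{(\tau/2)\ln N}=O(\Theta)\qquad\text{for all }i.\tag{12}$$

For each active auditor $j$ and each candidate $i$, maintain the sum of $\langle\bar a_t^i-\hat\theta_t,\bar z_t-\bar z_t^j\rangle$ since the current leader was chosen. If its absolute value exceeds $2\Theta$, deactivate both the leader and $j$. Then choose a new active leader and reset the sums. An active auditor always remains, because their number stays odd. All these operations have polynomial cost.

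*A good event.* Let $\mathcal E$ be the event that, throughout the run, no valid candidate or audit is changed by projection, and

$$\Big|\sum_{t\in J}\langle\bar a_t^i-\hat\theta_t,\ z_t^j-\theta_t\rangle\Big|\le\Theta\tag{13}$$

for every candidate $i$, every valid auditor $j$, and every interval $J$ of the run.

The first requirement holds if $2\sqrt d\,Z_t\le R$ at every step. In (13), each summand is $\mathcal I_{t+L}$-measurable. Given $\mathcal I_t$, it is a centered Gaussian with variance at most $4R^2s^2$. Each instance of (13) therefore fails with probability at most $2\exp(-\Theta^2/(8R^2s^2\tau))$. Gaussian tail bounds and a union bound give $\Pr(\mathcal E^c)\le\tau^{-4}$ for sufficiently large $K$.

*The error bound.* On $\mathcal E$, inequality (13) shows that two valid auditors are never deactivated together. Hence, there are at most $f$ deactivations of pairs, and some valid auditor $j^*$ stays active throughout the run.

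Under each leader, the sums maintained for $j^*$ never exceed $2\Theta+4R^2$ in absolute value. Adding over the at most $f+1$ leaders and using (13), we obtain, on every prefix and for every $i$,

$$\Big|\sum_t\langle\bar a_t^i-\hat\theta_t,\ \bar z_t-\theta_t\rangle\Big|\le(f+1)(2\Theta+4R^2)+\Theta.\tag{14}$$

On $\mathcal E$, convexity gives

$$
\begin{aligned}
\|\hat\theta_t-\theta_t\|^2-\|a_t^\lambda-\theta_t\|^2&\le2\langle\hat\theta_t-a_t^\lambda,\ \hat\theta_t-\theta_t\rangle\\
&=-2\sum_i\lambda_i\Big(\ell_t^i+\langle\bar a_t^i-\hat\theta_t,\ \bar z_t-\theta_t\rangle\Big).
\end{aligned}
$$

By (12) and (14), the excess on any prefix of the run is at most $O((f+1)\Theta)$.

On every outcome, $\|\hat\theta_t-\theta_t\|\le R+\sqrt d\,Z_t$, and the fourth moment of this bound is $O(R^4)$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $O(R^2)$ to the expected excess of the run.

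Summing over the $L$ residue classes and the dyadic values $\tau\le2T$ bounds the total excess by

$$O\Big((f+1)(n+d)\,d\,s^2\big(d+\ln(nT)\big)\sqrt{T\ln(nT)}\Big).$$

This proves the theorem. □

## References

[1] J. Li, W. Abbas, M. Shabbir, and X. Koutsoukos, "Byzantine resilient distributed learning in multirobot systems," *IEEE Trans. Robot.*, vol. 38, no. 6, 2022.

[2] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, no. 4–5, pp. 311–801, 2014.

[3] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, no. 6, 2014.

[4] M. S. Chong, M. Wakaiki, and J. P. Hespanha, "Observability of linear systems under adversarial attacks," in *Proc. Amer. Control Conf.*, 2015.

[5] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," *Automatica*, vol. 136, 2022.

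[6] S. Mishra, Y. Shoukry, N. Karamchandani, S. N. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," *IEEE Trans. Control Netw. Syst.*, vol. 4, no. 1, 2017.

[7] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, vol. 108, 2019.

[8] L. Su and S. Shahrampour, "Finite-time guarantees for Byzantine-resilient distributed state estimation with noisy measurements," 2018, *arXiv:1810.10086*.

[9] A. A. Ghods and M. Doostmohammadian, "Resilient consensus-based target tracking under false data injection attacks in multi-agent networks," 2026, *arXiv:2608.01222*.

[10] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," 2024, *arXiv:2410.10418*.

[11] S. Zhang, C. Qian, X. Liu, and C. Zou, "Toward exact convergence in Byzantine-robust decentralized learning: A statistical identification approach," 2026, *arXiv:2604.10013*.

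[12] C. Xie, S. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," in *Proc. Int. Conf. Mach. Learn.*, 2019.

[13] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. Int. Conf. Mach. Learn.*, 2021.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[15] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.

[16] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, no. 3, 2006.

[17] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi, "Contextual dueling bandits," in *Proc. Conf. Learn. Theory*, 2015.

[18] M. Hirt, U. Maurer, and B. Przydatek, "Efficient secure multi-party computation," in *Proc. ASIACRYPT*, 2000.

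[19] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.
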